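\documentclass[a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\fl}{\mathrm{fl}_u}
\newcommand{\tk}{\tilde{\kappa}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\re}{\operatorname{Re}}

\title{How stably can the exponential of a rounded matrix be computed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

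\begin{document}

\begin{abstract}
We prove that no algorithm that starts by rounding its input is forward stable, in the sense of Beltr\'an, Noferini and Vannieuwenhoven, for the exponential of real $n\times n$ matrices, $n\ge2$. Let $\kappa$ be the condition number and $u$ the unit roundoff. An error bound $C_n(1+\kappa)^pu$, valid for all matrices for which it is at most $1$, requires $p\ge\max\{2,\lfloor (n-3)/2\rfloor\}$, both normwise and coordinatewise. Normwise, every mixed stable algorithm achieves $p=n$, and this is the exact exponent of the algorithms that return the exponential of the rounded matrix to working accuracy.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

A numerical method is usually judged by comparing its error with the product of the condition number $\kappa$ and the unit roundoff $u$. Beltr\'an, Noferini and Vannieuwenhoven \cite{BNV} turned this practice into a theory. They call an algorithm \emph{forward stable} if its error is at most a constant times $(1+\kappa)u$ whenever this bound is at most $1$, where the constant may depend on the dimension but not on the input. They also single out the \emph{amenable} problems, whose condition number varies slowly. For these problems backward and mixed stability imply forward stability, and forward stable algorithms can be composed under a compatibility condition.

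The hypotheses of \cite{BNV} are only sufficient, so one may hope that weaker ones would cover the other standard problems of matrix computations. The matrix exponential is an obvious candidate: its scalar version is amenable \cite{Beltran}, and the search for a fully satisfactory way to compute it has a long history \cite{MVL}. The following example shows what stands in the way.

Let $\omega_1\approx4.493$ and $\omega_2\approx7.725$ be the two smallest positive solutions of $\tan\omega=\omega$, let $t=2^{30}$, and consider
\begin{equation}\label{eq:example}
A_j=\frac t2\begin{bmatrix}-1&1\\-1&1\end{bmatrix}+\frac{\omega_j^2}{2t}\begin{bmatrix}1&1\\-1&-1\end{bmatrix},\qquad j=1,2.
\end{equation}
Since $A_j^2=-\omega_j^2I$, we have $e^{A_j}=\cos(\omega_j)(I+A_j)$, with $\cos\omega_1\approx-0.217$ and $\cos\omega_2\approx0.128$. The derivative of the exponential at $A_j$ is
\[
E\mapsto\cos(\omega_j)\bigl(E+\tfrac12\tr(E)A_j+\tfrac12\tr(A_jE)I\bigr),
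\]
so both normwise condition numbers are at most $2t+1$. In IEEE double precision this gives $\kappa u<3\cdot10^{-7}$, and we expect six correct digits. However, $\omega_j^2/t^2<2^{-54}$, so both matrices are rounded to the first summand in \eqref{eq:example}. Their exponentials have opposite signs in every entry. Whatever an algorithm returns, it has no correct digit for at least one of the two inputs.

The example leads to a quantitative question: \emph{if the first power of the condition number cannot bound the error, which power can?} We show that the answer grows linearly with the order of the matrix.

\begin{theorem}[Summary of Theorems \ref{th:lower}, \ref{th:mixed} and \ref{th:sharp}]\label{th:informal}
Let $n\ge2$ and consider algorithms for the exponential on $\R^{n\times n}$ that see only the rounded input. Say that such an algorithm has exponent $p$ if, for some constant $a$, its relative error is at most $a(1+\kappa)^pu$ for all inputs and precisions for which this quantity is at most $1$.
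\begin{itemize}
\item No algorithm has an exponent below $\max\{2,\lfloor(n-3)/2\rfloor\}$, either normwise or in the coordinatewise metric of \cite{BNV}.
\item Normwise, every mixed stable algorithm has exponent $n$.
\item Normwise, an algorithm that returns the exponential of the rounded input with relative error $O(u)$ has no exponent below $n$.
\end{itemize}
\end{theorem}

Thus no weakening of the hypotheses of the composition theorem of \cite{BNV} can produce a forward stable algorithm for the matrix exponential. Neither would it help to relax forward stability by allowing any fixed polynomial in $n$ and $\kappa$. On the positive side, the implication from mixed to forward stability survives normwise with $(1+\kappa)^n$ in place of $1+\kappa$, and with no smaller power. The best normwise exponent among all algorithms is exactly $2$ for $n=2$. For large $n$ we determine it only up to a factor of about two.

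\subsection{Why rounded inputs?}
Our lower bounds concern real inputs that are rounded before the computation starts, as they are in \cite[Definition B.1]{BNV}. The scope of this model deserves three comments.
\begin{enumerate}
\item A theory of composition cannot avoid it, since the matrix passed to one stage is the rounded result of the previous stage.
\item Nothing else is assumed. The lower bounds allow unlimited running time, any internal precision and an oracle for the exact exponential.
\item If the input is a floating-point matrix regarded as exact, extra internal precision gives an error $O(u)$. We claim nothing about the behavior of particular methods, such as scaling and squaring, on such inputs.
\end{enumerate}

\subsection{Outline and contributions}
Section \ref{sec:earlier} compares our results with earlier work, and Section \ref{sec:defs} fixes the definitions. Section \ref{sec:lower} proves the lower bound for all algorithms. It rests on the construction of companion matrices at which the leading terms of the derivative of the exponential cancel (Proposition \ref{prop:critical}). Section \ref{sec:upper} shows that there is a limit to such cancellation (Lemma \ref{lem:adjugate}). This yields a bound for finite perturbations in terms of the first-order condition number (Theorem \ref{th:perturbation}), and then the sharp exponent $n$. Section \ref{sec:conclusions} states what remains open. Three technical proofs are given in the appendix.

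\section{Van Loan's bound and other earlier work}\label{sec:earlier}

The sensitivity of the matrix exponential was analyzed by Van Loan \cite{VanLoan} and K{\aa}gstr\"om \cite{Kagstrom}. If $N_S$ is the strictly upper triangular part of a Schur form of $A$, Van Loan's bound in the spectral norm reads
\[
\frac{\|e^{A+E}-e^A\|}{\|e^A\|}\le\|E\|\,M_S^2\,e^{M_S\|E\|},\qquad M_S=\sum_{k=0}^{n-1}\frac{\|N_S\|^k}{k!}.
\]
He also observed that $\kappa\ge\|A\|$. Together these facts give the exponent $2n-1$ for mixed stable algorithms, which is the best that we can extract from the literature. We are not aware of any earlier lower bound above $1$.

The variation of the condition number is measured by the level-2 condition number, which goes back to Demmel \cite{Demmel}. For matrix functions it was studied by Higham and Relton \cite{HR}, who computed it for the exponential of a normal matrix, and by Schweitzer \cite{Schweitzer}, who computed it for Stieltjes functions of certain positive definite matrices. Our examples are far from normal.

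The closest precedents for our negative results are the failure of amenability for the sine \cite[Section 7]{BNV} and for further univariate functions \cite{Beltran}. The sine fails because it oscillates at large arguments. In \eqref{eq:example}, by contrast, the eigenvalues $\pm\ii\omega_j$ do not depend on $t$. The instability theorems of \cite{BBV,NT} apply to specific families of algorithms, and the impossibility theorems surveyed in \cite{DDHK} restrict the available operations. Demmel, Dumitriu and Holtz \cite{DDH} relax forward stability by allowing a power of $\kappa$ that is polylogarithmic in $n$, up to a term $O(u^2)$. Theorem \ref{th:lower} excludes this relaxation for the exponential when, as advocated in \cite[Section 2]{BNV}, no uncontrolled higher-order term is permitted.

We use two classical ideas. Exhibiting two inputs that an algorithm cannot distinguish is the basic argument of information-based complexity \cite{TWW}. Eliminating $e^\zeta$ with a differential operator, as in Lemma \ref{lem:adjugate}, is the usual way to count the zeros of exponential polynomials.

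\section{Condition numbers and stability exponents}\label{sec:defs}

Throughout, $n\ge2$ and $\|\cdot\|$ is the spectral norm. We write $x\lesssim y$ if $x\le Cy$ with $C$ depending only on $n$. In our examples, $O(\cdot)$ and $\asymp$ refer to a parameter $t\to\infty$, all other data being fixed.

\subsection{Condition numbers}
Let $R(\zeta)=(\zeta I-A)^{-1}$. The Fr\'echet derivative of the exponential is
\begin{equation}\label{eq:frechet}
L(A,E)=\int_0^1e^{(1-s)A}Ee^{sA}\dd s=\frac1{2\pi\ii}\oint e^\zeta R(\zeta)ER(\zeta)\dd\zeta,
\end{equation}
where the contour encloses the spectrum; see \cite{Higham}. The absolute and relative normwise condition numbers are
\[
K(A)=\max_{\|E\|=1}\|L(A,E)\|,\qquad\kappa(A)=\frac{K(A)\|A\|}{\|e^A\|},
\]
and we put $\tk=1+\kappa$. The maximum runs over complex $E$. For real $A$, restricting it to real $E$ changes $K(A)$ by a factor of at most $2$. From \eqref{eq:frechet} and $L(A,I)=e^A$ we get
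\begin{equation}\label{eq:basic}
K(A)\ge\|e^A\|,\qquad\kappa(A)\ge\|A\|,\qquad K(A-zI)=e^{-\re z}K(A).
\end{equation}
A similarity by $S$ changes $K$ and $\kappa$ by factors that are bounded in terms of $\|S\|\|S^{-1}\|$.

The metric of \cite{BNV} is Pryce's coordinatewise relative error \cite{Pryce}. For matrices with the same sign pattern, $\dist(X,Y)^2$ is the sum of $\log^2(x_{ij}/y_{ij})$ over the nonzero entries; otherwise the distance is infinite. We write $\kappa_c$ for the associated condition number, and we need only two facts about this metric. First, if $e^A$ has no zero entry, the formula in \cite[Proposition 3.5]{BNV} gives
\begin{equation}\label{eq:kappac}
\kappa_c(A)\lesssim\kappa(A)\,\frac{\|e^A\|}{\min_{i,j}|(e^A)_{ij}|}.
\end{equation}
Second, since $e^\delta-1\le2\delta$ for $\delta\in[0,1]$,
\begin{equation}\label{eq:distnorm}
\dist(X,Y)\le1\ \Rightarrow\ \|X-Y\|\le2\sqrt n\,\dist(X,Y)\|Y\|.
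\end{equation}

\subsection{Algorithms and their exponents}
For $u=2^{-\tau}$ with an integer $\tau>2$, the set $\F_u$ consists of the real numbers with at most $\tau$ significant bits, with no restriction on the exponent range. The map $\fl$ rounds to the nearest element of $\F_u$, with any fixed rule for ties, and acts entrywise on matrices. A \emph{midpoint} of $\F_u$ is the average of two consecutive elements.

\begin{definition}[Algorithm]
An \emph{algorithm} is a family of partial maps $\hat f^u$ from $\R^{n\times n}$ to $\R^{n\times n}$ whose behavior on the input $A$ depends only on $u$ and $\fl(A)$.
\end{definition}

Every numerical algorithm of \cite{BNV} is of this kind.

\begin{definition}[Exponent]\label{def:exponent}
An algorithm has \emph{normwise exponent} $p\ge0$ if there is a constant $a>0$ such that, for all $A\in\R^{n\times n}$ and all $u$,
\[
a\,\tk(A)^pu\le1\ \Rightarrow\ \|\hat f^u(A)-e^A\|\le a\,\tk(A)^pu\,\|e^A\|.
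\]
In particular, an output must exist in these cases. It has \emph{coordinatewise exponent} $p$ if the same holds with $1+\kappa_c$ in place of $\tk$ and $\dist(\hat f^u(A),e^A)$ in place of the relative error.
\end{definition}

Coordinatewise exponent $1$ is forward stability as in \cite[Definition 4.5]{BNV}, for a fixed dimension.

\begin{definition}[Mixed stable and accurate algorithms]\label{def:mixed}
An algorithm is (normwise) \emph{mixed stable} if there is a constant $b$ such that, for all $A$ and all $u\le1/b$, there is a matrix $E$ with
\[
\|E\|\le bu\|A\|\quad\text{and}\quad\|\hat f^u(A)-e^{A+E}\|\le bu\|e^{A+E}\|.
\]
It is \emph{accurate} if this holds with $A+E=\fl(A)$.
\end{definition}

Backward stable algorithms are mixed stable. Accurate algorithms exist, and one can be run on any machine that has exact integer arithmetic and access to the digits of floating-point numbers. Indeed, $\hat A=\fl(A)$ is rational, so one can sum its exponential series exactly until the remainder is below $ue^{-\|\hat A\|}\le u\|e^{\hat A}\|$, and then round the sum.

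\section{A lower bound for all algorithms}\label{sec:lower}

\subsection{Two inputs with the same rounding}
Two close matrices may be rounded differently, but a bounded change of precision removes this difficulty.

\begin{lemma}\label{lem:rounding}
Let $\tau_0>n^2+3$ be an integer and let $X,Y\in\R^{n\times n}$ satisfy $|x_{ij}-y_{ij}|<2^{-\tau_0}\min\{|x_{ij}|,|y_{ij}|\}$ for all $i,j$. Then $\fl(X)=\fl(Y)$ for some $u\le2^{n^2+1-\tau_0}$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:rounding}.
\end{proof}

We call a matrix \emph{nonscalar} if it is not a multiple of $I$.

\begin{lemma}\label{lem:dense}
Given finitely many nonscalar matrices $X_k\in\R^{n\times n}$, there is a real invertible $S$ such that no $SX_kS^{-1}$ has a zero entry.
\end{lemma}
\begin{proof}
See Appendix \ref{app:dense}.
\end{proof}

\begin{proposition}\label{prop:pairs}
Let $m>d\ge0$ and $c>0$. Let $A_1,A_2\in\R^{n\times n}$ depend on a parameter $t$ that ranges over an unbounded set of positive numbers, and assume that, for $j=1,2$,
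\begin{enumerate}
\item[(i)] $A_j/t$ and $e^{A_j}/\|e^{A_j}\|$ converge to nonscalar matrices;
\item[(ii)] $\kappa(A_j)=O(t)$;
\item[(iii)] $\|A_1-A_2\|=O(t^{1-m})$;
\item[(iv)] $\|e^{A_1}-e^{A_2}\|\ge c\,t^{-d}(\|e^{A_1}\|+\|e^{A_2}\|)$ for large $t$.
\end{enumerate}
Then no algorithm has a normwise or coordinatewise exponent $p<m-d$.
\end{proposition}
\begin{proof}
A fixed similarity preserves the hypotheses, up to the value of $c$. By Lemma \ref{lem:dense}, we may therefore assume that the limits in (i) have no zero entry. Then $\kappa_c(A_j)=O(t)$ by \eqref{eq:kappac}, and corresponding entries of $A_1$ and $A_2$ have relative difference $O(t^{-m})$. Lemma \ref{lem:rounding} gives $u=O(t^{-m})$ with $\fl(A_1)=\fl(A_2)$.

Suppose that an algorithm has exponent $p<m-d$. The bound in Definition \ref{def:exponent} is $O(t^{p-m})$ for both inputs, so it applies when $t$ is large. The common output $X$ satisfies $\|X-e^{A_j}\|=O(t^{p-m})\|e^{A_j}\|$ for $j=1,2$, where we use \eqref{eq:distnorm} in the coordinatewise case. As $p-m<-d$, this contradicts (iv).
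\end{proof}

\subsection{Critical polynomials}
For a rational function $g$ we write
\[
\langle g\rangle=\frac1{2\pi\ii}\oint e^\zeta g(\zeta)\dd\zeta,
\]
the contour enclosing all poles of $g$.

\begin{definition}[Critical polynomial]
Let $1\le r\le m-1$. A real monic polynomial $\chi$ of degree $m$ is \emph{$r$-critical} if $\langle\zeta^l/\chi^2\rangle=0$ for $0\le l<r$.
\end{definition}

In other words, $\langle1/\chi\rangle$ is stationary with respect to the $r$ lowest coefficients of $\chi$. Let $N$ be the $m\times m$ matrix with ones on the superdiagonal and zeros elsewhere. For $\chi=\zeta^m+\sum_{k<m}\chi_k\zeta^k$ and $t\ge1$, define
\[
F_\chi=N-e_m[\chi_0,\dots,\chi_{m-1}],\quad D=\diag(t^{-1},\dots,t^{-m}),\quad A_\chi=DF_\chi D^{-1}.
\]
Thus $F_\chi$ is the companion matrix of $\chi$, and conjugation by $D$ multiplies the $(i,j)$ entry of a matrix by $t^{j-i}$. In particular, for a constant $c$,
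\begin{equation}\label{eq:companion}
A_\chi=tN+O(1),\qquad A_{\chi-c}-A_\chi=c\,t^{1-m}e_me_1^T.
\end{equation}

\begin{lemma}\label{lem:companion}
We have $(e^{F_\chi})_{1m}=\langle1/\chi\rangle$ and
\[
e^{A_\chi}=t^{m-1}\bigl(\langle1/\chi\rangle e_1e_m^T+O(1/t)\bigr).
\]
If $\chi$ is $r$-critical, then $K(A_\chi)=O(t^{2m-2-r})$.
\end{lemma}
\begin{proof}
Write the $(i,j)$ entry of $(\zeta I-F_\chi)^{-1}=\sum_{k\ge0}F_\chi^k\zeta^{-k-1}$ as $q_{ij}/\chi$, where $q_{ij}$ is a polynomial. Since $(F_\chi^k)_{ij}=0$ for $k<j-i$, and $(F_\chi^{m-1})_{1m}=1$, we have
\[
\deg q_{ij}\le m-1-(j-i),\qquad q_{1m}=1.
\]
The first two claims follow from Cauchy's formula and $e^{A_\chi}=De^{F_\chi}D^{-1}$. By \eqref{eq:frechet}, the $(i,l)$ entry of $L(A_\chi,e_je_k^T)$ is
\[
t^w\langle q_{ij}q_{kl}/\chi^2\rangle,\qquad w=(j-i)+(l-k).
\]
The numerator has degree at most $2m-2-w$. Hence the entry vanishes when $w>2m-2-r$.
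\end{proof}

\begin{proposition}\label{prop:critical}
The following polynomials exist.
\begin{enumerate}
\item[(a)] For every $m\ge2$, an $(m-1)$-critical $\chi$ of degree $m$ with $\langle1/\chi\rangle\ne0$.
\item[(b)] For every $r\ge1$, two $r$-critical polynomials $\chi^{(1)},\chi^{(2)}$ of degree $2r+3$ that differ by a constant and satisfy $\langle1/\chi^{(1)}\rangle\ne\langle1/\chi^{(2)}\rangle$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:critical}.
\end{proof}

\subsection{The lower bound theorem}
The matrices given by part (b) have a derivative that is still much larger than their exponential. We make them well conditioned, relative to their norm, by appending a normal block with a large exponential and a distant spectrum.

\begin{theorem}\label{th:lower}
Let $n\ge2$. If an algorithm for the exponential on $\R^{n\times n}$ has normwise or coordinatewise exponent $p$, then $p\ge\max\{2,\lfloor(n-3)/2\rfloor\}$.
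\end{theorem}
\begin{proof}
We first show that if $t\ge1$, $\|A\|\le3t/2$, and $Z$ is a normal matrix whose eigenvalues have modulus at least $2t$, then
\begin{equation}\label{eq:block}
K(A\oplus Z)\lesssim K(A)+\|e^Z\|.
\end{equation}
We may assume that $Z$ is diagonal. By \eqref{eq:frechet}, the derivative acts separately on the four blocks of $E$. On the diagonal blocks its norm is at most $K(A)$ and $\|e^Z\|$, respectively. On the other two, it multiplies the column or row associated with an eigenvalue $\mu$ of $Z$ by $(e^A-e^\mu I)(A-\mu I)^{-1}$. This matrix has norm at most $2(\|e^A\|+\|e^Z\|)/t$, and $\|e^A\|\le K(A)$. This proves \eqref{eq:block}.

\emph{The bound $p\ge2$.} For $\chi=\zeta^2+\omega^2$ we have $\langle1/\chi\rangle=\sin(\omega)/\omega$, and $-\langle1/\chi^2\rangle$ is the derivative of this quantity with respect to $\omega^2$. So $\chi$ is $1$-critical if $\omega>0$ and $\tan\omega=\omega$. Take solutions $\omega_1\in(\pi,3\pi/2)$ and $\omega_2\in(2\pi,5\pi/2)$, and put
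\[
\chi^{(j)}=\zeta^2+\omega_j^2,\qquad A_j=A_{\chi^{(j)}}\oplus(-2tI_{n-2}).
\]
The numbers $\langle1/\chi^{(j)}\rangle$ are nonzero and have opposite signs. By Lemma \ref{lem:companion} and \eqref{eq:block}, $\|e^{A_j}\|\asymp t$ and $K(A_j)=O(t)$, so $\kappa(A_j)=O(t)$. The limits in Proposition \ref{prop:pairs}(i) are $N\oplus(-2I_{n-2})$ and $\pm e_1e_2^T$. By \eqref{eq:companion} and Lemma \ref{lem:companion}, that proposition applies with $m=2$ and $d=0$.

\emph{The bound $p\ge\lfloor(n-3)/2\rfloor$.} We may assume $n\ge9$. Let
\[
r=\lfloor(n-5)/2\rfloor,\qquad m=2r+3\le n-2,\qquad b=2m-2-r>m-1,
\]
and take $\chi^{(1)},\chi^{(2)}$ from Proposition \ref{prop:critical}(b). For positive integer multiples $t$ of $\pi$, put
\[
Z=\begin{bmatrix}b\log t&2t\\-2t&b\log t\end{bmatrix}\oplus(-2tI_{n-m-2}),\qquad A_j=A_{\chi^{(j)}}\oplus Z.
\]
Then $e^Z=t^bI_2\oplus e^{-2t}I_{n-m-2}$. For large $t$, Lemma \ref{lem:companion} and \eqref{eq:block} give
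\[
\|e^{A_j}\|=t^b,\qquad K(A_j)=O(t^b),\qquad\|e^{A_1}-e^{A_2}\|\asymp t^{m-1}.
\]
Hence $\kappa(A_j)=O(t)$. The limit of $A_j/t$ contains the block $N$, and the limit of $e^{A_j}/t^b$ is $0\oplus I_2\oplus0$, so both are nonscalar. In view of \eqref{eq:companion}, Proposition \ref{prop:pairs} applies with $d=b-m+1$. It yields $p\ge m-d=r+1=\lfloor(n-3)/2\rfloor$.
\end{proof}

\begin{corollary}
For $n\ge2$, the exponential on $\R^{n\times n}$ has no forward stable algorithm in the sense of \cite{BNV}. It is not amenable, and it is not a composition of compatible amenable functions.
\end{corollary}
\begin{proof}
The first claim is the case $p=1$ of Theorem \ref{th:lower}. Amenability asks for a constant $a$ such that $1+\kappa_c\le a(1+\kappa_c(A))$ on the ball of radius $1/(a(1+\kappa_c(A)))$ around each $A$. Consider the pair used for $p\ge2$, after the similarity in the proof of Proposition \ref{prop:pairs}. It satisfies $\kappa_c(A_1)=O(t)$ and $\dist(A_1,A_2)=O(t^{-2})$. Amenability and the mean value inequality \cite[Lemma 3.4]{BNV} would give $\dist(e^{A_1},e^{A_2})=O(1/t)$, which contradicts (iv) with $d=0$. The last claim follows because compositions of compatible amenable functions are amenable \cite[Proposition 5.7]{BNV}.
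\end{proof}

\begin{remark}
The same obstruction occurs for a polynomial. Proposition \ref{prop:pairs} and Lemma \ref{lem:companion} hold, with the same proofs, when $e^\zeta$ is replaced by $\zeta^7$. For $\chi=\zeta^2-\zeta+c$ one then finds $\langle1/\chi\rangle=1-5c+6c^2-c^3$. This cubic has three distinct real roots, so it has two real critical points with values of opposite signs. Hence no algorithm for $A\mapsto A^7$ on $\R^{2\times2}$ has an exponent below $2$.
\end{remark}

\section{The exponent of mixed stable algorithms}\label{sec:upper}

A contour integral bounds $e^{A+E}-e^A$ in terms of the resolvent. To bring in the condition number we need an estimate in the opposite direction: a large resolvent should force a large derivative. Lemma \ref{lem:companion} shows that this can hold only with a loss, and the next lemma bounds the loss.

\subsection{The adjugate inequality}
For a polynomial $q$, let $|q|_1$ be the sum of the moduli of its coefficients. This norm is submultiplicative. For a matrix polynomial, $|\cdot|_1$ is the maximum over the entries.

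\begin{lemma}\label{lem:adjugate}
Let $A\in\C^{n\times n}$ have eigenvalues $\lambda_1,\dots,\lambda_n$, repeated according to multiplicity, and let $t\ge\max\{1,\|A\|\}$. Put $B(\zeta)=\adj(\zeta I-A)$ and $\Delta=\prod_i(1+|\lambda_i|)$. Then
\[
|B|_1\,|e^AB|_1\lesssim\Delta\,t^{n-1}K(A).
\]
\end{lemma}
\begin{proof}
Let $\chi$ be the characteristic polynomial of $A$, so that $B=\chi R$. Let $\ell_1$ and $\ell_2$ be linear functionals that extract an entry attaining $|B|_1$ and $|e^AB|_1$, respectively. For at least one $\ell\in\{\ell_1,\ell_2,\ell_1+\ell_2\}$, the polynomials
\[
q=\ell(B),\qquad y=\ell(e^AB)
\]
satisfy $|q|_1\ge|B|_1/2$ and $|y|_1\ge|e^AB|_1/2$. Indeed, if neither $\ell_1$ nor $\ell_2$ does, then their sum does, by the triangle inequality. Note that $|\ell(X)|\le2\|X\|$. We estimate the polynomial
\[
U=qy'-q'y-qy
\]
from both sides.

If $q$ and $y$ are any nonzero polynomials, then $qy$ has larger degree than $qy'-q'y$, so $U\neq0$. By bilinearity and compactness of the unit sphere in the space of polynomials of degree less than $n$,
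\begin{equation}\label{eq:Ulower}
|q|_1|y|_1\lesssim|U|_1.
\end{equation}

For the upper estimate, observe that $e^\zeta q=y+\chi W$ with the entire function
\[
W(\zeta)=\ell\bigl((e^\zeta I-e^A)R(\zeta)\bigr)=\ell\Bigl(\int_0^1e^{s\zeta}e^{(1-s)A}\dd s\Bigr).
\]
If $v$ is a unit eigenvector for $\lambda_i$ and $x$ is any vector, \eqref{eq:frechet} gives
\[
L(A,xv^*)v=\Bigl(\int_0^1e^{s\lambda_i}e^{(1-s)A}\dd s\Bigr)x.
\]
Hence $|W(\lambda_i)|\le2K(A)$. The operator $\mathcal D:g\mapsto qg'-q'g-qg$ annihilates $e^\zeta q$, so
\[
U=\mathcal Dy=-\mathcal D(\chi W)=-q\chi'W-\chi\,\mathcal DW.
\]
Since $\chi'/\chi=\sum_i(\zeta-\lambda_i)^{-1}$ and $\mathcal DW$ is entire, the rational function $U/\chi$ has the partial fraction decomposition
\begin{equation}\label{eq:partial}
\frac U\chi=\Pi-\sum_{i=1}^n\frac{q(\lambda_i)W(\lambda_i)}{\zeta-\lambda_i},
\end{equation}
where $\Pi$ is a polynomial of degree at most $n-2$.

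On the circle $|\zeta|=2t$ we have $\|R\|\le1/t$ and $t^n\le|\chi|\le(3t)^n$. There, by \eqref{eq:basic}, $|q|\lesssim t^{n-1}$ and $|y|\lesssim t^{n-1}K(A)$. Bernstein's inequality gives the same bounds for $q'$ and $y'$. Thus $|U/\chi|\lesssim t^{n-2}K(A)$ on the circle. The coefficients of $\Pi$ are Laurent coefficients of $U/\chi$ at infinity, so Cauchy's estimates yield $|\Pi|_1\lesssim t^{n-2}K(A)$. The maximum principle yields $|q(\lambda_i)|\lesssim t^{n-1}$. Finally, $|\chi|_1\le\Delta$ and $|\chi/(\zeta-\lambda_i)|_1\le\Delta$. Multiplying \eqref{eq:partial} by $\chi$, we obtain $|U|_1\lesssim\Delta t^{n-1}K(A)$. Together with \eqref{eq:Ulower}, this proves the lemma.
\end{proof}

\subsection{The perturbation theorem}

\begin{theorem}\label{th:perturbation}
Let $A,E\in\C^{n\times n}$ and $t=1+\|A\|$. If $\|E\|\le\frac14(3t)^{1-n}$, then
\[
\|e^{A+E}-e^A\|\le C_n\,t^{n-1}K(A)\|E\|,
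\]
where $C_n$ depends only on $n$.
\end{theorem}
\begin{proof}
Let $\chi$ be the characteristic polynomial of $A$, and let $\Omega$ be the union of the open unit discs centered at its roots $\lambda_i$. For $\zeta\notin\Omega$ we have $\|R(\zeta)\|\le(3t)^{n-1}$. This follows from $\|R(\zeta)\|\le\|\zeta I-A\|^{n-1}/|\chi(\zeta)|$ if $|\zeta|\le2t$, and from $\|R(\zeta)\|\le1/t$ otherwise. So $\|R(\zeta)\|\|E\|\le1/4$ outside $\Omega$. The spectrum of $A+E$ therefore lies in $\Omega$, and the Neumann series gives
\begin{equation}\label{eq:neumann}
e^{A+E}-e^A=\sum_\Gamma\frac1{2\pi\ii}\oint_\Gamma e^\zeta\sum_{k\ge1}(RE)^kR\dd\zeta.
\end{equation}
Here $\Gamma$ runs over the boundaries of the connected components of $\Omega$, whose total length is at most $2\pi n$.

Fix a component, with boundary $\Gamma$, and an eigenvalue $z$ in it. Every $\zeta\in\Gamma$ satisfies $|\zeta-z|\le2n$ and $|\zeta-\lambda_i|\ge1$ for all $i$. Hence $1+|\lambda_i-z|\le(2n+2)|\zeta-\lambda_i|$, which gives
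\[
1\le\Delta_z:=\prod_i(1+|\lambda_i-z|)\lesssim|\chi(\zeta)|,\qquad\zeta\in\Gamma.
\]
Define
\[
\rho=\max_{\zeta\in\Gamma}\|R(\zeta)\|,\qquad\sigma=\max_{\zeta\in\Gamma}\|e^{A-\zeta I}R(\zeta)\|.
\]
Let $B_z$ be the adjugate polynomial of $A-zI$. As $R(\zeta)=B_z(\zeta-z)/\chi(\zeta)$, we have $\rho\lesssim|B_z|_1/\Delta_z$ and $\sigma\lesssim|e^{A-zI}B_z|_1/\Delta_z$. We apply Lemma \ref{lem:adjugate} to $A-zI$, whose norm is at most $2t$, and use \eqref{eq:basic} to get
\begin{equation}\label{eq:rhosigma}
e^{\re z}\rho\,\sigma\lesssim t^{n-1}K(A).
\end{equation}

Next, there is an entire matrix function $V$ with $\|V\|\le2\rho$ and $\|R-V\|\le\sigma$ on $\Gamma$. If $\sigma\ge\rho$, take $V=0$. Otherwise take
\[
V(\zeta)=(I-e^{A-\zeta I})R(\zeta)=\int_0^1e^{s(A-\zeta I)}\dd s.
\]
By Cauchy's theorem we may subtract $(VE)^kV$ from $(RE)^kR$ in the integral over $\Gamma$. Replacing one factor at a time, and using $2\rho\|E\|\le1/2$, we find that on $\Gamma$
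\[
\sum_{k\ge1}\|(RE)^kR-(VE)^kV\|\le\sum_{k\ge1}(k+1)\sigma(2\rho\|E\|)^k\le12\rho\sigma\|E\|.
\]
As $|e^\zeta|\le e^{\re z+2n}$ on $\Gamma$, inequality \eqref{eq:rhosigma} bounds the contribution of $\Gamma$ to \eqref{eq:neumann} as required. There are at most $n$ components.
\end{proof}

\begin{theorem}\label{th:mixed}
Every mixed stable algorithm for the exponential on $\R^{n\times n}$ has normwise exponent $n$.
\end{theorem}
\begin{proof}
Let $b$ and $E$ be as in Definition \ref{def:mixed}, let $t=1+\|A\|$, and suppose that $a\tk(A)^nu\le1$, where $a$ is large in terms of $b$ and $n$. By \eqref{eq:basic}, $t\le\tk(A)$. Thus $t^{n-1}\|E\|\le bu\tk(A)^n\le b/a$, and Theorem \ref{th:perturbation} applies. It gives
\[
\|e^{A+E}-e^A\|\le C_nt^{n-1}\kappa(A)\,bu\,\|e^A\|\le C_nb\,\tk(A)^nu\,\|e^A\|.
\]
In particular $\|e^{A+E}\|\le2\|e^A\|$. The relative error of the output is therefore at most $(C_n+2)b\,\tk(A)^nu$.
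\end{proof}

\subsection{Sharpness}
The exponent $n$ is attained by the very algorithms that commit no significant error beyond rounding the input.

\begin{theorem}\label{th:sharp}
No accurate algorithm for the exponential on $\R^{n\times n}$, $n\ge2$, has a normwise exponent $p<n$.
\end{theorem}
\begin{proof}
Take $\chi$ from Proposition \ref{prop:critical}(a) with $m=n$. By Lemma \ref{lem:dense}, choose $S$ such that $SNS^{-1}$ and $G=Se_1e_n^TS^{-1}$ have no zero entry. Rescaling the first row of $S$, we may also assume that $|g_{12}/g_{21}|$ is not an integer power of $2$. Put $A=SA_\chi S^{-1}$. By \eqref{eq:companion} and Lemma \ref{lem:companion}, all entries of $A$ have modulus $\asymp t$, and
\[
\|e^A\|\asymp t^{n-1},\qquad\kappa(A)=O(t).
\]
Let $u=\eta t^{-n}$, where $t$ and $\eta\le1$ are powers of $2$. We will fix $\eta$ and then let $t\to\infty$.

\emph{Two inputs that are rounded differently.} We choose $P=\diag(d_1,\dots,d_n)=I+O(u)$ as follows. Take $d_2=1$, and choose $d_1$ so that the $(1,2)$ entry of $PAP^{-1}$ is a midpoint of $\F_u$. Then choose $d_3,\dots,d_n$ so that no off-diagonal entry in the rows or columns $3,\dots,n$ is a midpoint. Replacing $d_1$ by a slightly larger and a slightly smaller number produces two matrices $A^\pm$. They are similar to $A$ through matrices $I+O(u)$, so
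\begin{equation}\label{eq:pm}
\kappa(A^\pm)=O(t),\qquad\|e^{A^\pm}-e^A\|=O(u)\|e^A\|.
\end{equation}
Write $\fl(A^\pm)=A+E^\pm$, so that $\|E^\pm\|=O(ut)$. The $(1,2)$ entry of $E^+-E^-$ has modulus equal to a power of $2$ of order $ut$. The $(2,1)$ entry has modulus zero or a power of $2$, and all other entries vanish. By our choice of $g_{12}/g_{21}$, the real numbers
\[
c^\pm=t^{n-1}\tr(GE^\pm)=t^{n-1}(S^{-1}E^\pm S)_{n1}
\]
therefore satisfy
\begin{equation}\label{eq:cpm}
|c^\pm|\le\beta\eta,\qquad|c^+-c^-|\ge\alpha\eta
\end{equation}
for large $t$, with constants $\alpha,\beta>0$ independent of $\eta$ and $t$.

\emph{The effect of the rounding.} Let $\Phi(c)=\langle1/(\chi-c)\rangle=(e^{F_{\chi-c}})_{1n}$, an entire function of $c$. It is not constant. Indeed, as $c\to+\infty$, the roots of $\chi-c$ are the $n$th roots of $c$ up to $O(1)$, and the residue at the positive one dominates the others and tends to infinity. Fix $\eta$ so small that $\Phi(c)\ne\Phi(0)$ for $0<|c|\le\beta\eta$. By \eqref{eq:cpm} and compactness, there is $\delta>0$ such that, for every large $t$, one of the two signs satisfies $|\Phi(c^\pm)-\Phi(0)|\ge\delta$.

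Conjugation by $D^{-1}$ multiplies the $(i,j)$ entry by $t^{i-j}$, and $\|E^\pm\|=O(t^{1-n})$. Hence
\[
D^{-1}S^{-1}\fl(A^\pm)SD=F_\chi+c^\pm e_ne_1^T+O(1/t)=F_{\chi-c^\pm}+O(1/t).
\]
Taking exponentials and undoing the scaling, we get
\[
\bigl(S^{-1}(e^{\fl(A^\pm)}-e^A)S\bigr)_{1n}=t^{n-1}\bigl(\Phi(c^\pm)-\Phi(0)+O(1/t)\bigr).
\]
Together with \eqref{eq:pm}, this shows that for one of the two signs the relative error of $e^{\fl(A^\pm)}$, as an approximation of $e^{A^\pm}$, is bounded away from zero. The same then holds for the output of an accurate algorithm. An exponent $p<n$ would instead give an error $O(t^pu)=O(t^{p-n})$, which tends to zero.
\end{proof}

The proof also shows that the factor $t^{n-1}$ in Theorem \ref{th:perturbation} cannot be replaced by a lower power of $t$. In terms of precision, $n\log_2\tk+O(1)$ bits guarantee one correct digit, normwise, for a mixed stable algorithm, and accurate algorithms need that many in the worst case. The first-order estimate predicts $\log_2\tk+O(1)$.

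\section{Conclusions}\label{sec:conclusions}

The theory of \cite{BNV} cannot be extended to the matrix exponential, because the forward stable algorithm that it would certify does not exist. For real inputs that are rounded, the best normwise exponent $p_n$ of the condition number satisfies
\[
\max\{2,\lfloor(n-3)/2\rfloor\}\le p_n\le n.
\]
The lower bound also holds coordinatewise, and the least normwise exponent valid for all mixed stable algorithms is exactly $n$.

We have not determined $p_n$ for $n\ge3$. An algorithm might improve on the accurate ones by returning the exponential of a best conditioned matrix among those with the given rounding. Our construction stops near $n/2$ because it imposes $2r$ equations on about $n$ parameters, but this count is not a proof that $n/2$ is the truth. We have also not proved a coordinatewise upper bound, nor estimated the growth of the constant $C_n$.

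\appendix
\section{Proofs of the technical results}

\subsection{Proof of Lemma \ref{lem:rounding}}\label{app:rounding}
Two distinct elements $a,b$ of $\F_{2^{-\tau_0}}$ with the same sign satisfy $|a-b|\ge2^{-\tau_0}\max\{|a|,|b|\}$. So the closed interval between $x_{ij}$ and $y_{ij}$ contains at most one element of $\F_{2^{-\tau_0}}$. A midpoint of $\F_{2^{-\tau}}$ has exactly $\tau+1$ significant bits. Hence each of these $n^2$ intervals contains a midpoint of $\F_{2^{-\tau}}$ for at most one $\tau<\tau_0$. Among the $n^2+1$ precisions $\tau_0-n^2-1,\dots,\tau_0-1$ there is one for which no interval contains a midpoint. In that precision $X$ and $Y$ have the same rounding.\qed

\subsection{Proof of Lemma \ref{lem:dense}}\label{app:dense}
Each entry of $Q^{-1}X_kQ$ is a rational function of $Q$, so it suffices to show that none of them vanishes identically. As $X_k$ is nonscalar, there is a real vector $v$ such that $v$ and $X_kv$ are linearly independent. Let $i\ne j$, and let $Q$ be invertible with $j$th column $v$. If its $i$th column is $X_kv$, then the $(i,j)$ entry of $Q^{-1}X_kQ$ is $1$. If its $i$th column is $X_kv-v$, then the $(j,j)$ entry is $1$.\qed

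\subsection{Proof of Proposition \ref{prop:critical}}\label{app:critical}
We place the roots of $\chi$ near widely spaced multiples of $2\pi\ii$. As the spacing tends to infinity, the equations for criticality become linear, and the implicit function theorem brings us back to a finite spacing.

\emph{The limit problem.} For $j\in J=\{-\frac{m-1}2,-\frac{m-3}2,\dots,\frac{m-1}2\}$, put
\[
\nu_j=2\pi\ii j,\qquad\gamma_j=\prod_{i\in J\setminus\{j\}}(\nu_j-\nu_i).
\]
The real vector space $\Xi=\{\xi\in\C^J:\xi_{-j}=\overline{\xi_j}\}$ contains $\nu$ and $\gamma$, and its complexification is $\C^J$. For $\xi\in\Xi$ and real $h$, the polynomial
\[
P_{\xi,h}(z)=\prod_{j\in J}(z-\nu_j-h\xi_j)
\]
is real. For a large even integer $T$, let $\chi(\zeta)=T^mP_{\xi,1/T}(\zeta/T)$. Its roots $T\nu_j+\xi_j$ are simple, and $e^{T\nu_j}=1$. The residue theorem gives
\begin{equation}\label{eq:moments}
\langle\zeta^l/\chi^2\rangle=T^{l+2-2m}M_l(\xi,1/T),\qquad\langle1/\chi\rangle=T^{1-m}M(\xi,1/T),
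\end{equation}
where, with $g_{jl}(z)=z^l\prod_{i\ne j}(z-\nu_i-h\xi_i)^{-2}$,
\[
M_l(\xi,h)=\sum_je^{\xi_j}\,(g_{jl}+hg_{jl}')(\nu_j+h\xi_j),\qquad M(\xi,h)=\sum_j\frac{e^{\xi_j}}{P_{\xi,h}'(\nu_j+h\xi_j)}.
\]
These functions are real analytic in a neighborhood of $\Xi\times\{0\}$. They are real valued, because the terms with indices $j$ and $-j$ are conjugate. In the variables $w_j=e^{\xi_j}/\gamma_j^2$,
\begin{equation}\label{eq:limit}
M_l(\xi,0)=\sum_jw_j\nu_j^l,\qquad M(\xi,0)=\sum_jw_j\gamma_j.
\end{equation}
The map $\xi\mapsto w$ is a local diffeomorphism of $\Xi$. Its image consists of the $w\in\Xi$ with no zero entry and, if $m$ is odd, with $w_0>0$. So if $w\in\Xi$ has no zero entry, then $w$ or $-w$ is in the image.

\emph{Part (a).} The functionals $w\mapsto\sum_jw_j\nu_j^l$, $0\le l\le m-2$, are linearly independent. By Lagrange interpolation they vanish at $w_j=\pm1/\gamma_j$, where $\sum_jw_j\gamma_j=\pm m\ne0$. Choose the sign so that $w$ is the image of some $\xi^*\in\Xi$. By \eqref{eq:limit}, the map $\xi\mapsto(M_l(\xi,0))_{0\le l\le m-2}$ is a submersion at its zero $\xi^*$. The implicit function theorem gives, for all small $h$, a point $\xi\in\Xi$ with $M_l(\xi,h)=0$ for $0\le l\le m-2$ and $M(\xi,h)\ne0$. Take $h=1/T$ and use \eqref{eq:moments}.

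\emph{Part (b).} Let $k=r+1$ and $m=2k+1$, so that $J=\{-k,\dots,k\}$ and
\[
\gamma_j=(2\pi)^{2k}(-1)^j(k+j)!\,(k-j)!.
\]
Let $c$ be a real number, to be chosen below. Since the $\nu_j$ are distinct, the roots of $P_{\xi,h}-ch$ are analytic in $(\xi,h)$ near $h=0$. Hence $P_{\xi,h}-ch=P_{\xi',h}$ for a real analytic function $\xi'=\xi'(\xi,h)\in\Xi$, with $\xi_j'(\xi,0)=\xi_j+c/\gamma_j$. For $h=1/T$, the polynomial associated with $\xi'$ is $\chi-cT^{m-1}$. By \eqref{eq:moments}, it suffices to find, for all small $h$, a point $\xi$ with
\begin{equation}\label{eq:system}
M_l(\xi,h)=M_l(\xi',h)=0\quad(0\le l<r),\qquad M(\xi',h)\ne M(\xi,h).
\end{equation}
Put $\theta_j=e^{c/\gamma_j}$. At $h=0$, the conditions \eqref{eq:system} read $\alpha_l(w)=\beta_l(w)=0$ for $0\le l<r$ and $\psi(w)\ne0$, where
\[
\alpha_l(w)=\sum_jw_j\nu_j^l,\quad\beta_l(w)=\sum_jw_j\theta_j\nu_j^l,\quad\psi(w)=\sum_jw_j\gamma_j(\theta_j-1).
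\]
These functionals are real on $\Xi$. We claim that $c$ can be chosen so that, on $\C^J$,
\begin{enumerate}
\item the $2r+1$ functionals $\alpha_l,\beta_l,\psi$ are linearly independent;
\item no coordinate functional $w\mapsto w_j$ lies in the span of the $\alpha_l$ and $\beta_l$.
\end{enumerate}
Assume this for now. The common kernel of the $\alpha_l$ and $\beta_l$ in $\C^J$ is the complexification of their common kernel in $\Xi$. So the polynomial $\psi(w)\prod_jw_j$ is nonzero at some point $w$ of the latter. After a change of sign, $w$ is the image of some $\xi^*\in\Xi$. By (1), the $2r$ equations in \eqref{eq:system} define a submersion at $(\xi^*,0)$ in the variable $\xi$, and we conclude as in part (a).

It remains to prove the claim. A linear combination of the $\alpha_l$, $\beta_l$ and $\psi$ has the coefficients
\begin{equation}\label{eq:combination}
Q_1(\nu_j)+\theta_jQ_2(\nu_j)+a\gamma_j(\theta_j-1),\qquad j\in J,
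\end{equation}
where $a\in\C$ and $Q_1,Q_2$ are polynomials of degree less than $r$. Statement (1) says that the linear map from $(Q_1,Q_2,a)$ to the vector \eqref{eq:combination} is injective. Statement (2) holds if its restriction to $a=0$ remains injective when any one coordinate of the image is deleted.

Let $J_+=\{-k,-k+2,\dots,k\}$ and $J_-=J\setminus J_+$. These sets have $r+2$ and $r+1$ elements, respectively. As $(-1)^kc\to+\infty$, we have $\theta_j\to\infty$ on $J_+$ and $\theta_j\to0$ on $J_-$. After dividing the coordinates in $J_+$ by $\theta_j$, the map \eqref{eq:combination} converges to
\[
Q_2(\nu_j)+a\gamma_j\quad(j\in J_+),\qquad Q_1(\nu_j)-a\gamma_j\quad(j\in J_-).
\]
Injectivity is an open condition, so it suffices to check both properties for this limit. For $a=0$, at least $r$ coordinates remain in each of $J_+$ and $J_-$ after one deletion, and their vanishing forces $Q_1=Q_2=0$. For injectivity of the whole map, it is now enough to show that $\gamma_j$, $j\in J_+$, is not given by a polynomial in $j$ of degree less than $r$. Up to a common nonzero factor, these numbers are
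\[
b_i=\frac{(2i)!\,(2k-2i)!}{(2k+1)!}=\int_0^1x^{2i}(1-x)^{2k-2i}\dd x,\qquad i=0,\dots,k.
\]
Let $s$ be the even element of $\{r,r+1\}$, so that $r\le s\le k$. The $s$th forward difference of this sequence is
\[
\sum_{i=0}^s(-1)^{s-i}\binom sib_i=\int_0^1(1-x)^{2k-2s}(2x-1)^s\dd x>0,
\]
whereas it vanishes for every polynomial of degree less than $r$. This proves the claim, and with it the proposition.\qed

\end{document}
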